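\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*),itemsep=0pt}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning Beyond the RKHS Norm:\\ Where the Scale of Sobolev Norm Learning Rates Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized least-squares algorithms converge in a scale of norms that leads from $L_2$, at $\gamma=0$, to the reproducing kernel Hilbert space, at $\gamma=1$, and for benign marginal distributions somewhat further. We ask how far \emph{any} learning method can follow this scale when the marginal distribution is unknown. We answer this for $1<\gamma<2$ and every continuous, strictly positive definite kernel on a compact metric space without isolated points. The $m$-th moment of the squared error can tend to zero uniformly in the marginal if and only if the $(2-\gamma)$-th powers of the covariance operators have bounded trace and $m\le 1/(\gamma-1)$. Whenever some method succeeds, regularized least squares does. In particular, however smooth the kernel is, the best dependence on the failure probability $\delta$ is the factor $\delta^{1-\gamma}$. Under an eigenvalue decay of order $1/p$ and an embedding property of order $\alpha>p$, the optimal rate is attained for $\gamma<2-p/m-(1-1/m)\alpha$, and from this value on, in general, no method converges. The lower bounds use a statistical converse of the representer theorem.
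\end{abstract}

\section{Introduction}

Suppose that we observe independent samples $D=((x_i,y_i))_{i=1}^n$ of a distribution $P$ on $X\times\R$ and want to recover the regression function $f_P^*(x)=\E(y\,|\,x)$. For a reproducing kernel Hilbert space (RKHS) $H$ on $X$ and $\lambda>0$, the least-squares support vector machine (LS-SVM) returns
\begin{equation}\label{eq:svm}
f_{D,\lambda}=\argmin_{f\in H}\Bigl\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Bigr\}.
\end{equation}
Its error is often measured in the power spaces $[H]_\nu^\gamma$, where $\nu$ is the marginal distribution of $P$ on $X$. The values $\gamma=0$ and $\gamma=1$ give the norms of $L_2(\nu)$ and $H$. For Sobolev kernels and regular $\nu$ one obtains Sobolev norms.

For $\gamma\le1$ the theory is well developed, see \cite{BM,LRRC,FS,ZLL}. If $f_P^*\in[H]_\nu^\beta$ with $1<\beta\le2$ and the eigenvalues decay like $i^{-1/p}$, then the squared error has the optimal order $n^{-(\beta-\gamma)/(\beta+p)}$, and the failure probability enters only logarithmically. The error makes sense for every $\gamma<\beta$, though, and Long, Peng, and Wu \cite{LPW} showed that the LS-SVM does converge for some $\gamma>1$. In terms of the embedding property $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$ of Fischer and Steinwart \cite{FS}, their bounds apply for $\gamma\le2-\alpha$. They also gave kernels for which the error of the LS-SVM is infinite when $\gamma\ge 2-p$.

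These results concern one algorithm. In this paper we ask \emph{in which power norms learning is possible at all}. The usual minimax lower bounds cannot decide this. They keep $\nu$ fixed, and a learner who knows $\nu$ attains the above rate for every $\gamma<\beta$. But $\nu$ is unknown, and so is the norm in which the learner is judged.

We find an all-or-nothing answer. Let $C_\nu$ be the covariance operator, and let the kernel be continuous and strictly positive definite on a compact metric space without isolated points. For $1<\gamma<\beta\le 2$ and $m\ge1$, there is a method for which the $m$-th moment of the squared error vanishes uniformly in $\nu$ if and only if
\[
\sup_\nu\ \tr C_\nu^{2-\gamma}<\infty\qquad\text{and}\qquad m\le\frac1{\gamma-1}\,,
\]
and then the LS-SVM is such a method. The second condition does not involve the kernel. Thus distribution-free exponential concentration ends exactly at the RKHS norm, for every method and even for bounded labels. We then show what the embedding property buys. Exponential concentration is available for $\gamma\le 2-\alpha$. For $2-\alpha<\gamma<2-p$ the LS-SVM still has the optimal rate, but in general every method fails with a probability that is only polynomially small. For $\gamma\ge2-p$, in general, no method learns.

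Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:res} states the results. They are specialized to Besov RKHSs in Section~\ref{sec:besov} and related to earlier work in Section~\ref{sec:comp}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a measurable space with measurable singletons, and $H$ is a separable RKHS on $X$ with a bounded measurable kernel $k$. We normalize $k(x,x)\le1$ and write $k_x:=k(x,\cdot\,)$. For a distribution $\nu$ on $X$, the operator $C_\nu:=\int k_x\otimes k_x\dd\nu(x)$ on $H$ is positive semi-definite with trace at most one. Let $\mu_1\ge\mu_2\ge\dots$ be its non-zero eigenvalues, of which there may be finitely many. There are $e_i\in H$, orthonormal in $L_2(\nu)$, such that the $\mu_i^{1/2}e_i$ are corresponding eigenvectors and form an orthonormal basis of $H_\nu:=(\ker C_\nu)^\perp$. Moreover, $k_x\in H_\nu$ for $\nu$-almost all $x$. See \cite{SS} for these facts. We write $\mu_i(\nu)$ if several measures are in use, and set $\mu_i(\nu):=0$ beyond the rank.

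For $a\ge0$ the \emph{power space} $[H]_\nu^a$ consists of all $f=\sum_i b_ie_i\in L_2(\nu)$ with
\[
\|f\|_{a,\nu}^2:=\sum_i\mu_i^{-a}b_i^2<\infty .
\]
For other measurable functions we put $\|f\|_{a,\nu}:=\infty$. These norms increase with $a$. For $u\in H$ we have $\|u\|_{a,\nu}^2=\sum_i\mu_i^{1-a}\langle u,\mu_i^{1/2}e_i\rangle_H^2$, and for $a\ge1$ we regard $[H]_\nu^a$ as a subspace of $H_\nu$.

From now on we fix
\[
1<\gamma<\beta\le2\qquad\text{and}\qquad\theta:=2-\gamma\in(0,1).
\]
The formula for the power norms on $H$ gives
\begin{align}
\|u\|_{\theta,\nu}^2&=\langle u,C_\nu^{1-\theta}u\rangle_H &&\text{for } u\in H,\label{eq:weak}\\
\|g\|_H\le\|g\|_{\gamma,\nu}&=\sup\bigl\{\langle g,u\rangle_H:\ u\in H,\ \|u\|_{\theta,\nu}\le1\bigr\}&&\text{for } g\in H_\nu,\label{eq:dual}
\end{align}
where the supremum may be restricted to $H_\nu$. So the $\gamma$-power norm of a kernel expansion $\sum_ia_ik_{x_i}\in H_\nu$ is the norm of the measure $\sum_ia_i\delta_{x_i}$ in the dual of $[H]_\nu^\theta$. A central role is played by
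\[
W_\nu(x):=\|k_x\|_{\gamma,\nu}^2=\sum_i\mu_i^\theta e_i^2(x),\qquad\text{which satisfies}\qquad\int W_\nu\dd\nu=\tr C_\nu^\theta .
\]

A \emph{learning method} assigns to each $D$ a function $f_D:X\to\R$, measurably in $(D,x)$. It may use $k$ and all parameters and constants below, and $f_D$ need not belong to $H$. Its error is $\Delta_P:=\|f_D-f_P^*\|_{\gamma,\nu}$ with $\nu=P_X$. For $1\le m<\infty$ and a set $\mathcal Q$ of distributions, the minimax risk is
\[
\cM_{n,m}(\mathcal Q):=\inf_{D\mapsto f_D}\ \sup_{P\in\mathcal Q}\ \bigl(\E_{P^n}\Delta_P^{2m}\bigr)^{1/m}.
\]

\section{Main Results}\label{sec:res}

We work with the four conditions of \cite{FS}, for fixed constants $B,\sigma,L>0$ and $A,C>1$. The \emph{source condition} is
\begin{equation}\label{SRC}\tag{SRC}
\|f_P^*\|_{\beta,\nu}\le B ,
\end{equation}
and the \emph{moment condition} requires, for $\nu$-almost all $x$ and all integers $j\ge2$,
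\begin{equation}\label{MOM}\tag{MOM}
\int|y-f_P^*(x)|^j\,P(\mathrm dy|x)\le\tfrac12\,j!\,\sigma^2L^{j-2}.
\end{equation}
Let $\cP$ be the set of all $P$ with these two properties. The other two conditions restrict the marginal distribution. For $0<p\le\alpha\le1$, they are the \emph{eigenvalue decay}
\begin{equation}\label{EVD}\tag{EVD}
\mu_i\le C\,i^{-1/p}\qquad\text{for all } i
\end{equation}
and the \emph{embedding property}
\begin{equation}\label{EMB}\tag{EMB}
\sum_i\mu_i^\alpha e_i^2(x)\le A^2\qquad\text{for $\nu$-almost all } x .
\end{equation}
The latter is equivalent to $\|[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)\|\le A$ by \cite[Theorem~6.1]{FS}. Let $\cP(p,\alpha)$ be the set of all $P\in\cP$ satisfying both. Then $\cP(1,1)=\cP$, and the zero predictor shows $\cM_{n,m}(\cP)\le B^2$.

Our first theorem says that the error of the LS-SVM has as many moments as $W_\nu$.

\begin{thm}[$\gamma$-Learning Rates]\label{thm:upper}
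Let $P\in\cP$ satisfy \eqref{EVD} for some $p\le\theta$, and let $\|W_\nu\|_{L_m(\nu)}\le\Lambda$ for some $1\le m\le\infty$. Consider the LS-SVM with $\lambda=n^{-1/(\beta+p)}$. There is a $K$, depending only on $\beta,\gamma,p,m,B,C,\sigma,L,\Lambda$, such that for all $n\ge1$:
\begin{enumerate}
\item If $m<\infty$, then
\begin{equation}\label{eq:rate}
\bigl(\E_{P^n}\Delta_P^{2m}\bigr)^{1/m}\le K\,n^{-\frac{\beta-\gamma}{\beta+p}} .
\end{equation}
\item If $m=\infty$, then $\Delta_P^2\le K\tau^2n^{-\frac{\beta-\gamma}{\beta+p}}$ with probability at least $1-2e^{-\tau}$, for every $\tau\ge1$ for which this bound is at most one.
\end{enumerate}
\end{thm}

Part~(ii) belongs to the case $\gamma\le2-\alpha$ treated in \cite{LPW} and is stated for comparison. Part~(i) with $m=1$ applies to all $\gamma<2-p$ and needs no information on the eigenfunctions.

\begin{rem}[Optimality]\label{rem:opt}
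If $\mu_i\asymp i^{-1/p}$, the order in \eqref{eq:rate} cannot be improved by any method, even over the $P\in\cP$ with this fixed marginal. For $\gamma=1$ this statement is contained in \cite[Theorem~3.2]{FS}. To obtain it for $\gamma>1$, apply that case to the bounded kernel $\sum_i\mu_i^\gamma e_i(x)e_i(x')$. Its $a$-power space is $[H]_\nu^{a\gamma}$, and its parameters are $p/\gamma$ and $\beta/\gamma$.
\end{rem}

The next theorem is our main result. It makes no assumption on the marginal distribution. We put $\Lambda_k:=\sup_\nu\tr C_\nu^{2-\gamma}$, where $\nu$ runs through all distributions on $X$.

\begin{thm}[$\gamma$-Learnability]\label{thm:free}
Let $X$ be a compact metric space without isolated points, $k$ be continuous and strictly positive definite, and $1\le m<\infty$. Then $\cM_{n,m}(\cP)\to0$ if and only if $\Lambda_k<\infty$ and $m\le1/(\gamma-1)$. More precisely:
\begin{enumerate}
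\item If $\Lambda_k<\infty$ and $m\le1/(\gamma-1)$, then the LS-SVM satisfies \eqref{eq:rate} uniformly over $\cP$. Here one can take $p=\theta$, or any smaller $p$ for which \eqref{EVD} holds for all $\nu$.
\item If $\Lambda_k=\infty$, then there is a $c>0$ such that for every $n$ and every learning method some $P\in\cP$ satisfies $P^n(\Delta_P\ge c)\ge1/4$.
\item If $m>1/(\gamma-1)$, then $\inf_n\cM_{n,m}(\cP)>0$.
\end{enumerate}
\end{thm}

\begin{rem}[Confidence]
If $\Lambda_k<\infty$, then Part~(i) and Markov's inequality show that the LS-SVM satisfies
\[
\Delta_P^2\le K\,\delta^{1-\gamma}\,n^{-\frac{\beta-\gamma}{\beta+p}}
\]
with probability at least $1-\delta$, for all $P\in\cP$ and $0<\delta<1$. The exponent of $\delta$ is optimal. Indeed, suppose some method had such a bound of the form $\delta^{-u}\varepsilon_n$ with $0<u<\gamma-1$ and any $\varepsilon_n\to0$. Integration over $\delta$ would give $\cM_{n,m}(\cP)\to0$ for all $m<1/u$, contrary to Part~(iii).
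\end{rem}

We now add \eqref{EVD} and \eqref{EMB}. For the lower bounds we need the kernel to be \emph{locally infinite-dimensional}:
\begin{equation}\label{LID}\tag{LID}
\dim\spn\{k_z:\ \|k_z-k_x\|_H<\varepsilon\}=\infty\qquad\text{for all } x\in X,\ \varepsilon>0 .
\end{equation}
This holds for the kernels of Theorem~\ref{thm:free} and for the linear kernel on the unit ball of $\ell_2$.

\begin{thm}[End of the Scale]\label{thm:emb}
Let $0<p<\alpha\le1$ and $1\le m<\infty$, and put
\[
\gamma_m:=2-\frac pm-\Bigl(1-\frac1m\Bigr)\alpha .
\]
\begin{enumerate}
\item If $\gamma<\gamma_m$, then for every kernel the LS-SVM satisfies \eqref{eq:rate} uniformly over $\cP(p,\alpha)$.
\item If $\gamma>\gamma_m+p/m$, then $\inf_n\cM_{n,m}(\cP(p,\alpha))>0$ for every kernel with \eqref{LID}.
\item For the linear kernel on the unit ball of $\ell_2$, we have $\inf_n\cM_{n,m}(\cP(p,\alpha))>0$ whenever $\gamma\ge\gamma_m$. Moreover, there are $c,u>0$ such that for every $n$ and every learning method some $P\in\cP(p,\alpha)$ satisfies
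\[
P^n(\Delta_P\ge c)\ge\begin{cases}c\,n^{-u}&\text{if } 2-\alpha<\gamma<2-p,\\ 1/4&\text{if }\gamma\ge2-p.\end{cases}
\]
\end{enumerate}
\end{thm}

So $\gamma_m$ is the exact threshold that the four conditions guarantee. It decreases from $2-p$ at $m=1$ to $2-\alpha$ as $m\to\infty$. For an individual kernel with \eqref{LID}, the theorem locates the threshold only up to $p/m$. Together with Theorem~\ref{thm:upper}, this still shows for each such kernel that $\cM_{n,m}(\cP(p,\alpha))\to0$ holds for all $m$ if and only if $\gamma\le2-\alpha$.

\begin{rem}[Known Marginals and Unlabeled Data]
The obstructions come only from not knowing $\nu$. If $\nu$ is known, one can project $f_{D,\lambda}$ onto $\spn\{e_i:\mu_i\ge\lambda\}$. The squared $\gamma$-error of the projection is at most $\lambda^{1-\gamma}\|f_{D,\lambda}-f_P^*\|_{1,\nu}^2+B^2\lambda^{\beta-\gamma}$, so the known bounds for $\gamma=1$ carry over to all $\gamma<\beta$. A finite unlabeled sample cannot replace this knowledge, because our constant lower bounds hold for every sample size.
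\end{rem}

\section{Example: Besov RKHSs}\label{sec:besov}

To avoid boundary conditions we take the torus $X=\R^d/\mathbb Z^d$. For $r>d/2$ let
\[
k(x,x')=c_r\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-r}\cos\bigl(2\pi\langle j,x-x'\rangle\bigr),
\]
with $c_r$ chosen such that $k(x,x)=1$. This kernel is continuous and strictly positive definite, and its RKHS is $B^r_{2,2}(X)$. Write $t:=\gamma r$ and $s:=\beta r$, so that $r<t<s\le2r$.

Suppose first that $\nu$ has a density that is bounded away from zero and infinity. Then $[H]_\nu^2$, the range of the integral operator, is $B^{2r}_{2,2}(X)$. Interpolation gives $[H]_\nu^a=B^{ar}_{2,2}(X)$ for $0\le a\le2$, with equivalent norms. Hence \eqref{EMB} holds for every $\alpha>d/(2r)$ with a suitable constant, and Part~(ii) of Theorem~\ref{thm:upper} covers all $t<2r-d/2$.

Now let $\nu$ be arbitrary. The frequencies $|j|\le R$ form a kernel of rank $N\asymp R^d$, and the remaining kernel is $O(R^{d-2r})$ on the diagonal. Therefore $\sum_{i>N}\mu_i=O(R^{d-2r})$, which gives \eqref{EVD} with $p=d/(2r)$ and a constant independent of $\nu$. The Lebesgue measure has $\mu_i\asymp i^{-1/p}$. Thus $\Lambda_k<\infty$ if and only if $t<2r-d/2$, and Theorem~\ref{thm:free} and Remark~\ref{rem:opt} determine the minimax risk for all parameters.

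\begin{cor}[Besov-Minimax Rates]
For $r<t<s\le2r$ and $1\le m<\infty$,
\[
\cM_{n,m}(\cP)\asymp\begin{cases}n^{-\frac{s-t}{s+d/2}}&\text{if } t<2r-d/2\text{ and } t\le r+r/m,\\ 1&\text{otherwise.}\end{cases}
\]
In the first case the LS-SVM attains this order.
\end{cor}

The RKHS of a Gaussian kernel on a cube is continuously contained in every Besov RKHS. Hence $\Lambda_k<\infty$ for all $\gamma<2$, and only the restriction $\gamma\le1+1/m$ remains.

\section{Comparison}\label{sec:comp}

Table~\ref{tab} lists the results for $1<\beta\le2$ and inputs sampled from $\nu$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|l}
\emph{Articles}&\emph{Rates for}&\emph{Impossibility of convergence}\\\hline
\cite{BM,LRRC,FS,ZLL}&$\gamma\le1$&none\\
\cite{LPW}&$\gamma\le2-\alpha$&LS-SVM, for some kernels\\\hline
Theorem~\ref{thm:free}&$\Lambda_k<\infty$ and $\gamma\le1+1/m$&all methods, in all other cases\\
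Theorem~\ref{thm:emb}&$\gamma<\gamma_m$, where $\gamma_1=2-p$&all methods, for $\gamma\ge\gamma_m$ (linear kernel)
\end{tabular}
\caption{Ranges of power norms with learning rates, and negative results.}\label{tab}
\end{table}

\textbf{Upper rates.} The articles \cite{BM,LRRC,FS,ZLL} stop at the RKHS norm. Stronger norms already occur in the work of Cox \cite{Cox} and Cox and O'Sullivan \cite{CO} on the method of regularization, under regularity assumptions on the design. Closest to us are Long, Peng, and Wu \cite{LPW}. They use the extra smoothness of $k_x$ to prove rates for $\gamma>1$, with and without noise, and they single out the condition $\sum_i\mu_i^{2-\gamma}<\infty$. Their bounds involve the essential supremum of $\sum_i(\mu_i/(\mu_i+\lambda))^{\theta}e_i^2$, which is finite exactly when $W_\nu$ is bounded. Otherwise they change the sampling distribution, using the eigenfunctions. Part~(i) of Theorem~\ref{thm:upper} needs neither boundedness nor a change of the design. Its proof is a variant of the integral operator technique of \cite{SZ,CD}. Our lower bounds show that the missing range cannot be covered by exponential inequalities.

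\textbf{Lower rates.} The lower bounds of \cite{CD,BM,FS} fix $\nu$ and vary $f_P^*$. In ours the regression function is almost known, and $\nu$ varies. The divergence result of \cite{LPW} leaves open whether a smoothed LS-SVM, or some entirely different method, could go further. We are not aware of an earlier result that excludes this. The limit on the moments also contrasts with the median trick, which raises the confidence of an estimator whenever distances between candidates can be estimated, see \cite{HS}. For $\gamma>1$ no such device is available.

\textbf{Representer theorems.} Known converses of the representer theorem describe the regularizers that lead to kernel expansions, see \cite{AMP}. Theorem~\ref{thm:repr} below is a statistical statement. For $\gamma>2-\alpha$, an arbitrary learning method can be replaced, on a finite family of discrete problems, by a kernel expansion over the sample that is essentially as good. In distribution-free linear regression with the $L_2$-loss, by contrast, it is essential to leave the linear model \cite{MVZ}.

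\section{Proofs}\label{sec:proofs}

The letter $K$ denotes constants that depend only on the parameters and constants of the respective statement. Its value may change between occurrences.

\subsection{Some Bounds}

We need two bounds on the moments of $W_\nu$.

\begin{lem}\label{lem:int}
If \eqref{EVD} and \eqref{EMB} hold and $\theta>p/m+(1-1/m)\alpha$, then $\|W_\nu\|_{L_m(\nu)}\le K$.
\end{lem}

\begin{proof}
For $j\ge0$ let $\Phi_j$ be the sum of the $e_i^2$ with $2^{-j-1}<\mu_i\le2^{-j}$. By \eqref{EVD} it has at most $K2^{jp}$ terms, so $\|\Phi_j\|_{L_1(\nu)}\le K2^{jp}$. By \eqref{EMB} we have $\|\Phi_j\|_{L_\infty(\nu)}\le K2^{j\alpha}$. Hence $\|\Phi_j\|_{L_m(\nu)}\le K2^{j(p/m+(1-1/m)\alpha)}$, and the claim follows from $W_\nu\le\sum_j2^{-j\theta}\Phi_j$.
\end{proof}

The second bound says that if the first moment of $W_\nu$ is bounded over \emph{all} $\nu$, then so is a higher one. The telescoping in its proof is borrowed from the elliptical potential lemma of online learning, see \cite[Chapter~11]{CL}, and \cite{CVA} for other powers.

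\begin{lem}[Self-Improvement]\label{lem:self}
Let $\Lambda_k<\infty$ and $m=1/(1-\theta)=1/(\gamma-1)$. Then $\int W_\nu^m\dd\nu\le2(\Lambda_k/\theta)^m$ for every $\nu$.
\end{lem}

\begin{proof}
The function $W_\nu$ is almost surely finite. Fix $J\ge1$, and for $|j|\le J$ define
\[
E_j:=\{2^j\le W_\nu^m<2^{j+1}\},\qquad G_j:=\sum_{i=-J}^j2^i\int_{E_i}k_x\otimes k_x\dd\nu(x),
\]
with $G_{-J-1}:=0$. The $E_i$ are disjoint, so $G_j\preccurlyeq2^jC_\nu$. For $t>0$, the concavity of $\log\det$ gives
\begin{align*}
\log\det(1+G_j/t)-\log\det(1+G_{j-1}/t)&\ge\tr\bigl((G_j+t)^{-1}(G_j-G_{j-1})\bigr)\\
&\ge2^j\int_{E_j}\langle k_x,(2^jC_\nu+t)^{-1}k_x\rangle_H\dd\nu(x).
\end{align*}
We integrate over $t>0$ against $\pi^{-1}\sin(\pi\theta)\,t^{\theta-1}\dd t$. For $v>0$, this turns $(v+t)^{-1}$ into $v^{\theta-1}$ and $\log(1+v/t)$ into $v^\theta/\theta$. Since $k_x\in H_\nu$ almost surely, we get
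\[
\frac{\tr G_j^\theta-\tr G_{j-1}^\theta}{\theta}\ge2^j\,2^{j(\theta-1)}\int_{E_j}W_\nu\dd\nu\ge2^j\nu(E_j).
\]
All traces are finite, because each $G_j$ is a multiple of some $C_\rho$ with a probability measure $\rho$. For $G_J$ the factor is $\Sigma:=\sum_{|j|\le J}2^j\nu(E_j)$. Summing over $j$ gives $\theta\Sigma\le\tr G_J^\theta\le\Lambda_k\Sigma^\theta$, that is, $\Sigma\le(\Lambda_k/\theta)^m$. Now let $J\to\infty$.
\end{proof}

\subsection{Upper Rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Note that $1/n=\lambda^{\beta+p}\le\lambda\le1$. We may assume $1-1/m\ge\theta-p$. Otherwise we increase $m$ until equality holds. For this new $m>1$, Lemma~\ref{lem:int} with $\alpha=1$ bounds $\|W_\nu\|_{L_m(\nu)}$. Thus
\begin{equation}\label{eq:second}
n^{-2+1/m}\lambda^{-2}\le\lambda^{\beta+p}\lambda^{\theta-p}\lambda^{-2}=\lambda^{\beta-\gamma}.
\end{equation}
Let $f_{P,\lambda}:=(C_\nu+\lambda)^{-1}\int y\,k_x\dd P$. By \eqref{SRC} and \cite[Lemma~6.6]{FS} we have $\|f_{P,\lambda}\|_H\le B$ and $\|f_{P,\lambda}-f_P^*\|_{\gamma,\nu}^2\le B^2\lambda^{\beta-\gamma}$. Furthermore, $|f_P^*|\le B$ almost surely, so \eqref{MOM} gives $\E((1+|y|)^j\,|\,x)\le\frac12j!K^j$ for $j\ge2$.

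\emph{Step 1: An error identity.} For $a\in\{1,\gamma\}$ put
\[
V_a(x):=\|(C_\nu+\lambda)^{-1}k_x\|_{a,\nu}^2=\sum_i\frac{\mu_i^{2-a}}{(\mu_i+\lambda)^2}\,e_i^2(x).
\]
Then
\begin{equation}\label{eq:V}
V_1\le\lambda^{-2},\qquad V_\gamma\le\lambda^{-2}W_\nu,\qquad\int V_a\dd\nu\le K\lambda^{-a-p}=Kn\lambda^{\beta-a}.
\end{equation}
If $2-a>p$, the last bound holds because \eqref{EVD} bounds the integral by $K\sum_{j\ge0}2^{-j(2-a-p)}(2^{-j}+\lambda)^{-2}$. In the remaining case $a=\gamma$ and $p=\theta$, it follows from the second bound.

Consider the rank-one operator
\[
\xi(x,y):\R\oplus H\to[H]_\nu^a,\qquad(v,f)\mapsto\bigl(vy-f(x)\bigr)(C_\nu+\lambda)^{-1}k_x .
\]
Its Hilbert--Schmidt norm is at most $(1+|y|)V_a(x)^{1/2}$. Let $U_a$ be the Hilbert--Schmidt norm of $\Xi:=\frac1n\sum_i\xi(x_i,y_i)-\E_P\xi$ as an operator into $[H]_\nu^a$. The optimality condition for \eqref{eq:svm} is
\begin{equation}\label{eq:foc}
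\lambda f_{D,\lambda}=\frac1n\sum_{i=1}^n\bigl(y_i-f_{D,\lambda}(x_i)\bigr)k_{x_i},
\end{equation}
and hence
\[
\Xi(1,f_{D,\lambda})=(C_\nu+\lambda)^{-1}\Bigl(\lambda f_{D,\lambda}-\int y\,k_x\dd P+C_\nu f_{D,\lambda}\Bigr)=f_{D,\lambda}-f_{P,\lambda}.
\]
So $\|f_{D,\lambda}-f_{P,\lambda}\|_{a,\nu}\le U_a(1+\|f_{D,\lambda}\|_H)$. Almost surely $f_{D,\lambda}\in H_\nu$. If $U_1\le1/2$, the case $a=1$ therefore gives $1+\|f_{D,\lambda}\|_H\le2(1+B)$, and the case $a=\gamma$ gives
\begin{equation}\label{eq:good}
\Delta_P^2\le K\bigl(U_\gamma^2+\lambda^{\beta-\gamma}\bigr)\qquad\text{on }\{U_1\le1/2\}.
\end{equation}

\emph{Step 2: Part (ii).} By \eqref{eq:V}, Theorem~\ref{thm:bern} applies to $\xi$ with $v^2=Kn\lambda^{\beta-\gamma}$ and $w=K/\lambda$. With \eqref{eq:second} we get $U_\gamma^2\le K\tau^2\lambda^{\beta-\gamma}$ with probability at least $1-2e^{-\tau}$. If the constant in the assertion is large enough, the restriction on $\tau$ then gives $U_1\le U_\gamma\le1/2$, and \eqref{eq:good} applies.

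\emph{Step 3: Part (i).} Theorem~\ref{thm:ros} with $q=2m$, together with \eqref{eq:V} and \eqref{eq:second}, gives $(\E U_\gamma^{2m})^{1/m}\le K\lambda^{\beta-\gamma}$. By \eqref{eq:good}, it remains to treat the event $\cE:=\{U_1>1/2\}$.

The first sample contributes at most $(|y_1|+K)/(n\lambda)$ to $U_1$. We apply Theorem~\ref{thm:ros} to the other samples. For $q\ge2/p$ this yields, almost surely,
\[
\E(U_1^q\,|\,x_1)^{2/q}\le K_q\bigl(\lambda^{\beta-1}+n^{-2+p}\lambda^{-2}\bigr)\le2K_q\lambda^{\beta-1}.
\]
Hence $P^n(\cE\,|\,x_1)\le K_q'\lambda^{q(\beta-1)/2}$. Put $Y:=\frac1n\sum_iy_i^2$. Comparison with $f=0$ in \eqref{eq:svm} shows that the mean squared residual is at most $Y$. So \eqref{eq:foc} gives $\|f_{D,\lambda}\|_{\gamma,\nu}^2\le\lambda^{-2}\,Y\,\frac1n\sum_iW_\nu(x_i)$. We use Jensen's inequality and symmetry, and then the Cauchy--Schwarz inequality given $x_1$:
\[
\E\bigl(\one_\cE\|f_{D,\lambda}\|_{\gamma,\nu}^{2m}\bigr)\le\lambda^{-2m}\,\E\bigl(W_\nu(x_1)^m\,\E(Y^m\one_\cE\,|\,x_1)\bigr)\le K_q''\,\lambda^{-2m+q(\beta-1)/4}.
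\]
Since $\beta>1$ and $\Delta_P\le B+\|f_{D,\lambda}\|_{\gamma,\nu}$, a large $q$ gives $\E(\one_\cE\Delta_P^{2m})\le K\lambda^{m(\beta-\gamma)}$.
\end{proof}

\begin{proof}[Proof of Part (i) of Theorems~\ref{thm:free} and~\ref{thm:emb}]
Combine Theorem~\ref{thm:upper} with Lemma~\ref{lem:self} and Lemma~\ref{lem:int}, respectively. In the first case, $i\mu_i^\theta\le\Lambda_k$ provides the eigenvalue decay for $p=\theta$.
\end{proof}

\subsection{Lower Rates}

In this subsection we assume \eqref{LID}, $0<p\le\alpha\le1$, and $\theta<\alpha$. A probability measure on $X$ is called \emph{admissible} if it has finite support and satisfies \eqref{EVD} and \eqref{EMB} with strict inequalities. For $p=\alpha=1$, all finitely supported probability measures are admissible.

Let $y_0:=\min\{\sigma,L\}/2$ and $c_0:=\min\{B,y_0/2\}$. Given a unit vector $h\in H$, we put
\[
f_\nu:=c_0\,C_\nu h .
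\]
Then $\|f_\nu\|_{\beta,\nu}\le c_0$ and $|f_\nu|\le y_0/2$. Let $P_\nu$ be the distribution with marginal $\nu$, labels $\pm y_0$, and regression function $f_\nu$. Each label has conditional probability at least $1/4$, and $P_\nu\in\cP(p,\alpha)$ for admissible $\nu$.

We call finitely many points \emph{independent} if their kernel functions are linearly independent. If $Z=\supp\nu$ is independent, every function on $Z$ has a unique interpolant $F=\sum_{z\in Z}a_zk_z$. Testing \eqref{eq:dual} with the interpolant of the indicator $\one_z$ gives
\begin{equation}\label{eq:coef}
|a_z|\le\|F\|_{\gamma,\nu}\,\|\one_z\|_{\theta,\nu}.
\end{equation}
The idea is to split every atom into a heavy and a light twin. By \eqref{eq:coef}, a coefficient at a light twin is very expensive. A learner who has seen neither twin does not know which one is light, and so has to avoid both. We first make sure that such perturbations stay admissible.

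\begin{lem}[Stability]\label{lem:stab}
Let $\rho$ be admissible and $R$ be the rank of $C_\rho$. Let $(\rho_t)_{t\ge1}$ be finitely supported probability measures with a bounded number of atoms such that
\[
\|C_{\rho_t}-C_\rho\|\to0,\qquad\max_{z\in\supp\rho_t}\ \min_{x\in\supp\rho}\|k_z-k_x\|_H\to0,\qquad\max_{z\in\supp\rho_t}\frac{\mu_{R+1}(\rho_t)^\alpha}{\rho_t(z)}\to0 .
\]
Then $\rho_t$ is admissible for all large $t$.
\end{lem}

\begin{proof}
The ranks are bounded and the eigenvalues converge, so \eqref{EVD} is eventually strict. Let $\phi$ be continuous, vanish near $0$, and equal $v^{\alpha-1}$ for $v$ near the non-zero eigenvalues of $C_\rho$. For large $t$, the terms $i\le R$ in \eqref{EMB} for $\rho_t$ add up to $\langle k_z,\phi(C_{\rho_t})k_z\rangle_H$. The limit superior of the maximum of this over $\supp\rho_t$ is at most $\max_{x\in\supp\rho}\langle k_x,\phi(C_\rho)k_x\rangle_H<A^2$. Bessel's inequality for $\one_z$ gives $\sum_ie_i^2(z)\le1/\rho_t(z)$. So the terms $i>R$ contribute at most $\mu_{R+1}(\rho_t)^\alpha/\rho_t(z)\to0$.
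\end{proof}

\begin{lem}[Twins]\label{lem:twins}
Let $S\subseteq X$ be finite, $\mathcal V$ be a finite set of admissible measures on $S$, $0\le b<1-\theta/\alpha$, and $\delta>0$. Then there are $2|S|$ independent points $x^0,x^1$, $x\in S$, with $\|k_{x^i}-k_x\|_H<\delta$ and the following property. For all $\nu\in\mathcal V$ and $s\in\{0,1\}^S$ there is an admissible $\nu_s$ with support $\{x^0,x^1:x\in\supp\nu\}$ and $\nu_s(x^0)+\nu_s(x^1)=\nu(x)$ such that each \emph{light} atom $z=x^{1-s(x)}$ satisfies
\begin{equation}\label{eq:light}
\nu_s(z)<\delta\qquad\text{and}\qquad\|\one_z\|_{\theta,\nu_s}^2<\delta\,\nu_s(z)^b .
\end{equation}
\end{lem}

We write $x^s:=x^{s(x)}$ for the other, \emph{heavy} atom.

\begin{proof}
By \eqref{LID} we can choose independent points $x^0$ with $k_{x^0}$ arbitrarily close to $k_x$. We move the mass of each $x$ to $x^0$. By Lemma~\ref{lem:stab}, the resulting measures are admissible if the distances are small.

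Now we split the points $x^0$ one after the other. At each stage we have finitely many admissible measures, whose light atoms satisfy \eqref{eq:light}. To split $x^0$, choose points $z_t$ with $k_{z_t}\to k_{x^0}$ such that no $k_{z_t}$ lies in the span of the kernel functions chosen so far. Fix $0<a<\alpha$ with $b<1-\theta/a$. Measures without mass at $x^0$ remain unchanged. Let $\rho$ be one of the others, $Z:=\supp\rho$, and $R:=|Z|$. The Gram determinant $d_t$ of $Z\cup\{z_t\}$ is positive and tends to zero. Put $\eta_t:=d_t^{a/(1-a)}$. Let $\rho_t$ arise from $\rho$ by giving mass $\eta_t$ to one of the points $x^0,z_t$, which we call $\ell_t$, and mass $\rho(x^0)-\eta_t$ to the other. The following applies to both choices.

We have $C_{\rho_t}\to C_\rho$, so the first $R$ eigenvalues have positive limits. The product of all $R+1$ eigenvalues is $d_t$ times the product of the masses. Hence
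\[
\mu_{R+1}(\rho_t)\asymp d_t\eta_t=\eta_t^{1/a}.
\]
Since $a<\alpha$, Lemma~\ref{lem:stab} shows that $\rho_t$ is eventually admissible. Moreover,
\[
\|\one_{\ell_t}\|_{\theta,\rho_t}^2\le\mu_{R+1}(\rho_t)^{-\theta}\eta_t\asymp\eta_t^{1-\theta/a}=o(\eta_t^b),
\]
so $\ell_t$ eventually satisfies \eqref{eq:light}.

Let $z$ be a light atom from an earlier stage. Its mass is unchanged. Let $u_t$ be the interpolant of $\one_z$ on the $R$ atoms of $\rho_t$ other than $\ell_t$. Then $u_t$ converges in $H$ to the interpolant of $\one_z$ on $Z$, and $\one_z=u_t-u_t(\ell_t)\one_{\ell_t}$ on $\supp\rho_t$. By \eqref{eq:weak} and the last display, $\|\one_z\|_{\theta,\rho_t}\to\|\one_z\|_{\theta,\rho}$. So \eqref{eq:light} persists for $z$. As only finitely many measures are involved, we can take $x^1:=z_t$ for one large $t$.
\end{proof}

Let $\mathcal G$ be the set of all $D$ for which $k_{x_1},\dots,k_{x_n}$ are linearly independent.

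\begin{thm}[Converse Representer Theorem]\label{thm:repr}
Let $\mathcal V$ be a finite set of admissible measures, $h\in H$ be a unit vector, $n\ge1$, and $\varepsilon>0$. For every learning method there is a randomized kernel expansion
\[
g_{D,s}\in\spn\{k_{x_1},\dots,k_{x_n}\},
\]
with $s$ uniformly distributed on a finite set and independent of $D$, such that
\[
\E_s\,\E_{D\sim P_\nu^n}\Bigl[\one_{\mathcal G}(D)\,\psi\Bigl(\tfrac12\bigl(\|g_{D,s}-f_\nu\|_{\gamma,\nu}-\varepsilon\bigr)_+\Bigr)\Bigr]\le3\sup_{P\in\cP(p,\alpha)}\E_{P^n}\psi(\Delta_P)
\]
for all $\nu\in\mathcal V$ and all non-decreasing $\psi:[0,\infty]\to[0,\infty]$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:twins} with $b=0$ to the union $S$ of the supports. Below, $o(1)$ and $O(1)$ refer to $\delta\to0$. They are uniform in the finitely many $\nu$, $s$, $D$ and do not depend on the learning method. We have $\|C_{\nu_s}-C_\nu\|=o(1)$ and $\|f_{\nu_s}-f_\nu\|_H=o(1)$.

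For $D\in\mathcal G\cap(S\times\{\pm y_0\})^n$ and $s\in\{0,1\}^S$ let $D^s:=((x_i^s,y_i))_{i=1}^n$. Let $F_0=\sum_i\tilde a_ik_{x_i^s}$ interpolate $f_{D^s}$ at $x_1^s,\dots,x_n^s$, and define $g_{D,s}:=\sum_i\tilde a_ik_{x_i}$. For all other $D$ put $g_{D,s}:=0$. This definition does not involve a particular $\nu$.

Fix $\nu$, $s$, and $D\in\mathcal G$ with $P_\nu^n(\{D\})>0$. Put $\Delta_s(D):=\|f_{D^s}-f_{\nu_s}\|_{\gamma,\nu_s}$. Let $s'$ agree with $s$ at $x_1,\dots,x_n$ and differ from $s$ at all other points. Then $D^{s'}=D^s$, and $\nu_s$ and $\nu_{s'}$ have the same support $Z$. Let $F=\sum_{z\in Z}a_zk_z$ interpolate $f_{D^s}$ on $Z$, and put $\Delta:=\max\{\Delta_s(D),\Delta_{s'}(D)\}$.

Every $z\in Z\setminus\{x_1^s,\dots,x_n^s\}$ is light for $s$ or for $s'$. For these $z$, \eqref{eq:coef} and \eqref{eq:light} give $|a_z|\le\sqrt\delta\,(\Delta+B)$. Since $F_0$ is the orthogonal projection of $F$ onto the span of the $k_{x_i^s}$, we obtain
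\[
\|F-F_0\|_H\le o(1)(1+\Delta)\qquad\text{and}\qquad\|F_0\|_H\le\|F\|_H\le\Delta+B .
\]
The Gram matrix of the $k_{x_i^s}$ has an invertible limit, because $D\in\mathcal G$. Hence $|\tilde a_i|\le O(1)(1+\Delta)$, and therefore $\|g_{D,s}-F\|_H\le o(1)(1+\Delta)$.

Let $u\in H_\nu$ with $\|u\|_{\theta,\nu}\le1$. As $H_\nu$ is finite-dimensional, $\|u\|_H=O(1)$, and \eqref{eq:weak} gives $\|u\|_{\theta,\nu_s}\le1+o(1)$. By \eqref{eq:dual} for $\nu_s$,
\[
\langle g_{D,s}-f_\nu,u\rangle_H\le\langle F-f_{\nu_s},u\rangle_H+o(1)(1+\Delta)\le\Delta+o(1)(1+\Delta).
\]
For small $\delta$, \eqref{eq:dual} for $\nu$ now yields $\|g_{D,s}-f_\nu\|_{\gamma,\nu}\le2\Delta+\varepsilon$. So the integrand in the assertion is at most $\psi(\Delta_s(D))+\psi(\Delta_{s'}(D))$. For fixed $D$ the map $s\mapsto s'$ is a bijection, so both terms have the same mean over $s$. Finally, $P_\nu^n(\{D\})\le\frac32P_{\nu_s}^n(\{D^s\})$ for small $\delta$, and $D\mapsto D^s$ is injective. Hence the left-hand side is at most $3\,\E_s\E_{P_{\nu_s}^n}\psi(\Delta_{P_{\nu_s}})$.
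\end{proof}

Kernel expansions cannot learn if $W_\nu$ is large on the whole support.

\begin{lem}[Flat Measures]\label{lem:flat}
Let $c_1>0$. Suppose that for arbitrarily large $\Lambda$ there is an admissible $\nu$ with $\|C_\nu\|\ge c_1$ and $W_\nu=\Lambda$ on $\supp\nu$. Then, for every $n$ and every learning method, some $P\in\cP(p,\alpha)$ satisfies $P^n(\Delta_P\ge c_0c_1/8)\ge1/4$.
\end{lem}

\begin{proof}
Let $h$ be a leading unit eigenvector of $C_\nu$, so that $\|f_\nu\|_H\ge c_0c_1$. The Gram matrix of $k_{x_1},\dots,k_{x_n}$ in $[H]_\nu^\gamma$ is $\Gamma_{ij}=\sum_l\mu_l^\theta e_l(x_i)e_l(x_j)$. Its diagonal entries equal $\Lambda$, and for $i\ne j$ we have $\E\Gamma_{ij}^2=\sum_l\mu_l^{2\theta}\le\Lambda$. By Markov's inequality for the squared Frobenius norm of the off-diagonal part, $\Gamma\succcurlyeq\Lambda/2$ with probability at least $1-4n^2/\Lambda$.

On this event $D\in\mathcal G$, and every $g=\sum_ia_ik_{x_i}$ satisfies $\|g\|_H\le\sqrt n\,|a|_2\le\sqrt{2n/\Lambda}\,\|g\|_{\gamma,\nu}$. Consequently,
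\[
\|g-f_\nu\|_{\gamma,\nu}\ge\|f_\nu\|_H-\|g\|_H\ge c_0c_1-\sqrt{2n/\Lambda}\,\bigl(\|g-f_\nu\|_{\gamma,\nu}+c_0\bigr).
\]
For large $\Lambda$, the event has probability at least $0.9$, and on it all kernel expansions have error at least $c_0c_1/2$. Apply Theorem~\ref{thm:repr} with $\mathcal V=\{\nu\}$, $\varepsilon=c_0c_1/4$, and the indicator $\psi$ of $[c_0c_1/8,\infty]$.
\end{proof}

For high moments even the observed points are expensive, since they may be light.

\begin{lem}[High Moments]\label{lem:mom}
If $1/m<1-\theta/\alpha$, then $\inf_n\cM_{n,m}(\cP(p,\alpha))>0$.
\end{lem}

\begin{proof}
Choose $x_*$ with $k_{x_*}\ne0$, and put $h:=k_{x_*}/\|k_{x_*}\|_H$ and $c_1:=k(x_*,x_*)/2$. The Dirac measure at $x_*$ is admissible, because $A,C>1$. By \eqref{LID} and Lemma~\ref{lem:stab} there is a set $S$ of $n^2$ points whose uniform distribution $\nu$ is admissible and satisfies $\|C_\nu h\|_H>c_1$. Apply Lemma~\ref{lem:twins} with $b=1/m$, and let $Z$ be the common support of the $\nu_s$. For small $\delta$, heavy atoms have mass at least $1/(2n^2)$, and $\|f_{\nu_s}\|_H\ge c_0c_1$.

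It suffices to consider methods with $\E_{P^n}\Delta_P^{2m}\le1$ for all $P\in\cP(p,\alpha)$. Such a method satisfies $\E_{P_{\nu_s}^n}\|f_D\|_{\gamma,\nu_s}^{2m}\le(1+B)^{2m}$ for all $s$. Let $D\in(Z\times\{\pm y_0\})^n$ have its inputs in $n$ different pairs of twins, and let $F=\sum_{z\in Z}a_zk_z$ interpolate $f_D$ on $Z$. Given $z\in Z$, choose $s$ such that $z$ is light and all inputs different from $z$ are heavy. Then $P_{\nu_s}^n(\{D\})\ge(8n^2)^{-n}\nu_s(z)$, and \eqref{eq:coef} and \eqref{eq:light} give
\[
|a_z|^{2m}\le\delta^m\,\nu_s(z)\,\|f_D\|_{\gamma,\nu_s}^{2m}\le\delta^m(8n^2)^n(1+B)^{2m}.
\]
For small $\delta$ we conclude that $\|F\|_H\le c_0c_1/2$ for all these $D$. Their error under any $P_{\nu_s}$ is then at least $\|F-f_{\nu_s}\|_H\ge c_0c_1/2$, and their total probability is at least $1-\binom n2n^{-2}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Parts (ii) and (iii) of Theorem~\ref{thm:free}]
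We take $p=\alpha=1$. Part~(iii) is Lemma~\ref{lem:mom}.

For Part~(ii) we obtain flat measures from the first-order condition of optimal design \cite{Kiefer}. Each $C_\nu$ is a norm limit of operators $C_\rho$ with finitely supported $\rho$. By Fatou's lemma, $\tr C_\rho^\theta$ is thus unbounded over these $\rho$. For a finite set $S$, let $\nu$ maximize $\tr C_\rho^\theta$ over all distributions $\rho$ on $S$. Among the measures with the same support as $\nu$, the range of $C_\rho$ is fixed and the trace is a differentiable function of the masses. Its partial derivative at $\nu$ with respect to the mass of $x$ is $\theta W_\nu(x)$. So $W_\nu$ is constant on $\supp\nu$. Its value is $\tr C_\nu^\theta$, which is arbitrarily large for suitable $S$.

Let $\kappa:=\min_xk(x,x)/2>0$. By compactness, $X$ is covered by finitely many, say $N$, open sets $O$ with $k\ge\kappa$ on $O\times O$. One of them has mass at least $1/N$, and any $x$ in it gives $\|C_\nu\|\ge\langle k_x,C_\nu k_x\rangle_H\ge\kappa^2/N$. Now Lemma~\ref{lem:flat} applies.
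\end{proof}

\begin{proof}[Proof of Parts (ii) and (iii) of Theorem~\ref{thm:emb}]
In all cases to be treated we have $\theta<\alpha$. Part~(ii) is Lemma~\ref{lem:mom}. For Part~(iii) we identify $H$ with $\ell_2$. The letter $u$ with indices denotes orthonormal vectors, and $\zeta_0,\zeta_1,\dots$ are independent uniform signs.

\emph{Step 1: The probability bound for $\gamma\ge2-p$.} Let $\nu$ be the law of $\frac12u_0+\sum_{i=1}^N\zeta_i(\kappa i^{-1/p})^{1/2}u_i$. Its eigenvalues are $1/4$ and $\kappa i^{-1/p}$, and all eigenfunctions have modulus one on the support. Since $p<\alpha\le 1$, a small $\kappa>0$ makes $\nu$ an admissible measure on the unit ball for all $N$. On the support, $W_\nu=4^{-\theta}+\kappa^\theta\sum_{i\le N}i^{-\theta/p}$, which is unbounded in $N$ because $\theta\le p$. So Lemma~\ref{lem:flat} applies.

\emph{Step 2: Hiding rare directions.} For the remaining claims fix $n$ and $N$. For $i\ge1$ define the level $l(i)\ge0$ by $2^{-l(i)-1}<i^{-(1-\alpha)/p}\le2^{-l(i)}$, and put
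\[
\pi_i:=\pi_1i^{-\alpha/p},\qquad M_l:=4n^2(l+1)^2,\qquad\kappa_l:=\kappa\,2^{-l},\qquad\kappa:=\kappa_*n^{-2/p}.
\]
Here $\pi_1\asymp1/n$ is determined by $\sum_{i\ge1}\pi_i=1/(4n)$, and $\kappa_*>0$ is chosen below.

Draw a \emph{type} from $\{0,\dots,N\}$, where each $i\ge1$ has probability $\pi_i$. For $0\le l\le l(N)$, draw independent indices $j_l$ uniformly from $\{1,\dots,M_l\}$. If the type is $i\ge1$, replace $j_{l(i)}$ by $M_{l(i)}+i$. For permutations $\omega_l$ of $\{1,\dots,M_l+N\}$, let $\nu_\omega$ be the law of
\[
x=\tfrac12u_0+\sum_{l=0}^{l(N)}\zeta_l\,\kappa_l^{1/2}\,u_{l,\omega_l(j_l)} .
\]
Because of the signs, $C_{\nu_\omega}$ is diagonal. The vector $u_0$ has eigenvalue $1/4$, and $u_{l,\omega_l(j)}$ has eigenvalue $\kappa_lq_{l,j}$ with $q_{l,j}:=\Pr(j_l=j)$. If $q_{l,j}>0$, the squared eigenfunction is $\one_{\{j_l=j\}}/q_{l,j}$. We have $q_{l,j}\ge1/(2M_l)$ for $j\le M_l$, and
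\[
\kappa_{l(i)}\pi_i\le2\kappa\,i^{-1/p},\qquad\kappa_{l(i)}^\alpha\pi_i^{\alpha-1}\le2\kappa^\alpha/\pi_1 .
\]
So the number of eigenvalues that are at least $v>0$, and the sum in \eqref{EMB}, are bounded by
\[
\Bigl(4^{-p}+\sum_{l\ge0}M_l\kappa_l^p+(2\kappa)^p\Bigr)v^{-p}\qquad\text{and}\qquad4^{-\alpha}+\sum_{l\ge0}2M_l\kappa_l^\alpha+\frac{2\kappa^\alpha}{\pi_1},
\]
respectively. For a small $\kappa_*$ depending only on $p$ and $\alpha$, these are at most $v^{-p}$ and $1$, and $x$ lies in the unit ball. Then all $\nu_\omega$ are admissible.

\emph{Step 3: The rare types cannot be recognized.} Apply Theorem~\ref{thm:repr} to the family $(\nu_\omega)$ with $h=u_0$ and $\varepsilon=c_0/16$. The function $f_{\nu_\omega}=\frac{c_0}4u_0$ equals $c_0/8$ on all supports, so the labels are independent of the inputs and of $\omega$. Draw the $\omega_l$ independently and uniformly, and then $D\sim P_{\nu_\omega}^n$.

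Let $\cE_0$ be the event that all inputs have type $0$ and that on each level their $n$ indices are distinct. Define $\cE_{r,i}$ in the same way, except that $x_r$ has type $i\ge1$. These events are disjoint. Since $\sum_l\binom n2/M_l\le1/4$, we have
\[
\Pr(\cE_0)\ge1/2\qquad\text{and}\qquad\Pr(\cE_{r,i})\ge\pi_i/2 .
\]
Given any one of these events, the visible indices $\omega_l(j_l)$ of the $n$ inputs form a uniformly distributed tuple without repetitions, independently for each level. So $(D,s)$ has the same conditional law $Q$ on all these events, and $D\in\mathcal G$ on each of them.

Write $g_{D,s}=\sum_ra_rx_r$ and $\Delta:=\|g_{D,s}-f_{\nu_\omega}\|_{\gamma,\nu_\omega}$. The direction $u_0$ gives $\Delta\ge|\frac12\sum_ra_r-\frac{c_0}4|$. On $\cE_{r,i}$, the rare direction of $x_r$ gives
\[
\Delta^2\ge a_r^2\,\kappa_{l(i)}\bigl(\kappa_{l(i)}\pi_i\bigr)^{1-\gamma}\ge a_r^2\,w_i,\qquad\text{where } w_i:=\kappa^\theta i^{(\alpha-\theta)/p}.
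\]
Let $i_0$ be the first index with $w_{i_0}\ge n^2$. It is bounded by a polynomial in $n$. Assume $N\ge i_0$, and put $c:=c_0/32$ and $\Delta':=\frac12(\Delta-\varepsilon)_+$. There are two cases.
\begin{itemize}
\item If $Q(\max_r|a_r|\le\frac{c_0}{4n})\ge\frac12$, then $\Delta\ge c_0/8$, and so $\Delta'\ge c$, on a subset of $\cE_0$ with probability at least $1/4$.
\item Otherwise some $r$ has $Q(|a_r|>\frac{c_0}{4n})\ge\frac1{2n}$. For each $i_0\le i\le N$, we then have $\Delta'\ge c\sqrt{w_i}/n\ge c$ on a subset of $\cE_{r,i}$ with probability at least $\pi_i/(4n)$.
\end{itemize}

\emph{Step 4: Conclusion.} We average the inequality of Theorem~\ref{thm:repr} over $\omega$. For $N=i_0$ and the indicator $\psi$ of $[c,\infty]$, we get $3\sup_PP^n(\Delta_P\ge c)\ge\pi_{i_0}/(4n)$. This is the polynomial bound. For $\psi(v)=v^{2m}$ we get
\[
3\sup_{P\in\cP(p,\alpha)}\E_{P^n}\Delta_P^{2m}\ge\frac{c^{2m}}4\,\min\Bigl\{1,\ \frac{\pi_1\kappa^{\theta m}}{n^{2m+1}}\sum_{i=i_0}^Ni^{(m(\alpha-\theta)-\alpha)/p}\Bigr\}.
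\]
The condition $\gamma\ge\gamma_m$ says exactly that the exponent of $i$ is at least $-1$. In this case the sum diverges as $N\to\infty$, and we obtain the lower bound $c^{2m}/4$ for every $n$.
\end{proof}

\appendix
\section{Concentration Inequalities}

Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed, with values in a separable Hilbert space, and let $U:=\|\frac1n\sum_i\xi_i-\E\xi\|$. The first inequality can be found in \cite{Pinelis}. The second is \cite[Theorem~A.2]{FS}, which is derived from \cite[Proposition~2]{CD}.

\begin{thm}[Rosenthal's Inequality]\label{thm:ros}
For $q\ge2$ there is a $K_q$, depending only on $q$, such that $\E\|\xi\|^q<\infty$ implies
\[
(\E U^q)^{2/q}\le K_q\bigl(n^{-1}\E\|\xi\|^2+n^{-2+2/q}(\E\|\xi\|^q)^{2/q}\bigr).
\]
\end{thm}

\begin{thm}[Bernstein's Inequality]\label{thm:bern}
If $\E\|\xi\|^j\le\frac12j!\,v^2w^{j-2}$ for all $j\ge2$, then for $\tau\ge1$ we have $U^2\le32\tau^2(v^2/n+w^2/n^2)$ with probability at least $1-2e^{-\tau}$.
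\end{thm}

\end{document}
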